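\documentclass{article}
\usepackage{amsfonts,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\begin{document}

\title{Learning curves and optimal task weights for multitask learning with trace norm regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $T$ noiseless linear tasks are evenly spread over a $K$-dimensional subspace of $\R^M$ and that each has $n$ spherical inputs, where $3K+3\le n\le M/3$. We show that, once $nT\ge KM$, the interpolant of least trace norm has expected risk $M^{-1/2}\left(\Theta(KM/nT)\right)^{(n-K+1)/2}$, and we find the exact constant as $T\to\infty$. The results extend to unequal sample sizes and weighted trace norms. Without weights the exponent is set by the smallest sample, and the weights proposed by Maurer and Pontil increase the limiting constant. With the optimal weights, which we characterize, the exponent is set by the largest sample.
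\end{abstract}

\section{Introduction}

Multitask learning is meant for situations in which new tasks are easier to obtain than new examples of an old task. One therefore wants to know how the risk depends on the number $T$ of tasks when the sample sizes stay fixed.

For trace norm regularization, Maurer and Pontil \cite{MP} discuss the following example. The inputs are uniform on the unit sphere of $\R^M$ and the tasks are unit vectors in a subspace of dimension $K$. With $n$ examples per task, their excess risk bound tends to a multiple of $\sqrt{K/(nM)}$ at the rate $\sqrt{\ln T/T}$. For unequal sample sizes $n_t$ they weight task $t$ in the regularizer by a multiple of $n_t^{-1/2}$. We ask what the true dependence on $T$ is in this example, and which weights make it best. We answer both questions for noiseless labels.

Let $w_1^\circ,\dots,w_T^\circ$ be unit vectors in a $K$-dimensional subspace $U\subseteq\R^M$, and let $W^\circ$ be the matrix with these rows. For task $t$ we observe $n_t$ inputs $X_i^t$ and the labels $\langle w_t^\circ,X_i^t\rangle$. All inputs are independent and uniform on the unit sphere. We assume throughout that
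\[
3K+3\le n_t\le M/3 .
\]
Given weights $\alpha_t>0$ with $\sum_t\alpha_t=1$, put $S=\operatorname{diag}(\sqrt{\alpha_t})$ and let $\hat W$ be any measurable choice of
\begin{equation}\label{est}
\hat W\in\arg\min\left\{\|SW\|_1:\ \langle w_t,X_i^t\rangle=\langle w_t^\circ,X_i^t\rangle\text{ for all }t,i\right\},
\end{equation}
where $\|\cdot\|_1$ is the trace norm. This is an empirical risk minimizer in every ball of the weighted trace norm which contains $W^\circ$.

We use the bounded Lipschitz loss $\min\{1,|y'-y|\}$. The risk of a vector $w$ on task $t$ is then $R_t(w)=\psi(\|w-w_t^\circ\|)$, where $\psi(r)=\E\min\{1,r|\langle e,X\rangle|\}$ for any unit vector $e$. With $\beta=\E|\langle e,X\rangle|$, which is of order $M^{-1/2}$, we have
\begin{equation}\label{psi}
\beta\min\{1,r\}\le\psi(r)\le\beta r .
\end{equation}
Write $R(W)=T^{-1}\sum_tR_t(w_t)$ and $R_\alpha(W)=\sum_t\alpha_tR_t(w_t)$. Both vanish at $W^\circ$, so they are also excess risks. The results are expressed by the numbers
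\[
p_t=\frac{n_t-K+1}{2},\qquad \theta_t=\frac{KM\alpha_t}{n_t}.
\]

\begin{theorem}\label{main}
Let $P_U$ be the projection onto $U$ and suppose that
\begin{equation}\label{cond}
\frac{1}{\mu K}P_U\preceq\sum_t\alpha_t\,w_t^\circ w_t^{\circ\top}\preceq\frac{\mu}{K}P_U .
\end{equation}
There are $c,C>0$, depending only on $\mu$, with the following properties.

(i) The expected risk satisfies
\[
c\beta\sum_t\alpha_t\min\{1,c\theta_t\}^{p_t}\le\E R_\alpha(\hat W)\le\beta\sum_t\alpha_t(C\theta_t)^{p_t}.
\]

(ii) With $Q(x)=\sum_t(x\theta_t)^{p_t}$,
\[
\frac{Q(c)}{1+Q(c)}\le\Pr\{\hat W\ne W^\circ\}\le Q(C).
\]
\end{theorem}

In the limit of many tasks the unweighted risk $R$ can be found exactly. The weights may be arbitrarily small here.

\begin{theorem}\label{exact}
Fix $M$ and $K$ and let $T\to\infty$. Suppose that $\max_t\alpha_t=O(1/T)$ and $\sum_t\alpha_tw_t^\circ w_t^{\circ\top}\to P_U/K$. Then
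\[
\E R(\hat W)=(1+o(1))\,\frac{\beta}{T}\sum_t\gamma(n_t)(K\alpha_t)^{p_t},
\]
where
\[
\gamma(n)=\frac{\Gamma\left(\frac{n+1}{2}\right)\Gamma\left(\frac{M-K+1}{2}\right)}
{2\,\Gamma\left(\frac{n+2}{2}\right)\Gamma\left(\frac{n-K+4}{2}\right)\Gamma\left(\frac{M-n}{2}\right)} .
\]
\end{theorem}

\begin{corollary}\label{weights}
Fix $M$, $K$ and a set of at least two sample sizes, and let $T\to\infty$. Suppose that each size $n$ has a limiting frequency $\phi_n>0$, and that the average of $w_t^\circ w_t^{\circ\top}$ over the tasks of each size tends to $P_U/K$. Let the subscripts $-$ and $+$ refer to the smallest and the largest size.

(i) With equal weights, $\E R(\hat W)\sim\beta\phi_-\gamma(n_-)(K/T)^{p_-}$. With the weights $\alpha_t\propto1/n_t$ of \cite{MP}, this is multiplied by $(n_H/n_-)^{p_-}>1$, where $n_H=(\sum_n\phi_n/n)^{-1}$.

(ii) For all weights which depend only on $n_t$ and $T$,
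\[
\liminf_{T\to\infty}T^{p_+}\,\E R(\hat W)\ge\beta\phi_+\gamma(n_+)(K/\phi_+)^{p_+}.
\]
The sequence converges to this bound if and only if $\alpha_t=o(T^{-p_+/p_t})$ for the tasks with $n_t<n_+$.
\end{corollary}

\noindent Remarks:
\begin{enumerate}
\item With equal sample sizes and weights, $R_\alpha=R$ and $\theta_t=KM/(nT)$. The risk then tends to zero like $T^{-(n-K+1)/2}$, so two more examples per task gain a full power of $T$. For $K=1$ and $n=6$ the rate is already $T^{-3}$.

\item In the same case, learning begins when $T$ is of order $KM/n$, with no logarithmic factor. By Theorem \ref{main} (ii), exact recovery of all tasks begins only when $T$ is of order $(KM/n)^{1+2/(n-K-1)}$.

\item The error is caused by the regularizer, since a task is determined by $K$ examples once $U$ is known. With equal weights, the trace norm rewards shrinking a task inside $U$ at about $\sqrt{K/T}$ times the rate at which it penalizes leaving $U$. A task is lost if its inputs are orthogonal to a suitable vector at about this angle from $U$. That has probability of order $T^{-p_t}$.

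\item The weights of \cite{MP} were designed for a bound which allows arbitrary labels, and Corollary \ref{weights} does not contradict that bound. It shows that for noiseless labels the correction should go the other way. Theorem \ref{main} points in the same direction for finite $T$. By Lagrange's method, the weights minimizing $Q(C)$ are within a constant factor proportional to $n_t\nu^{1/(p_t-1)}$, for a number $\nu$ which is less than $1$ whenever the minimum is.

\item We have not optimized the range of the $n_t$, and we make no claim for noisy labels or for inputs which are not rotation invariant.
\end{enumerate}

The upper bounds come from a null space inequality which holds after a small random set of tasks is removed (Theorem \ref{tool}). The exact constant comes from a localization property (Theorem \ref{local}): however unfavourable the inputs of one task are, the other tasks are still likely to be recovered exactly.

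\section{Earlier work}

The bounds of \cite{MP} are based on Rademacher averages, and local versions were given in \cite{Yousefi}. For regression, Rohde and Tsybakov \cite{RT} bound the estimation error under a restricted isometry condition which needs $n\ge M$. The closest result for small samples is due to Boursier, Konobeev and Flammarion \cite{BKF}, who allow noise and subgaussian inputs. Without noise, their bound on the root mean square error of the $w_t$ is of order $\sqrt{KM(1+M/T)}/n$ up to a logarithm. It does not tend to zero with $T$. We know of no earlier determination of the rate in $T$ for fixed $n<M$.

Nonconvex methods can reach any prescribed accuracy in the noiseless model. The guarantee in \cite{Vaswani} needs $n$ to grow with $\ln T$. Thekumparampil et al.\ \cite{TJNO} avoid this, for $n$ of order $K^2$ up to logarithms, by discarding tasks with ill-conditioned inputs. We use their idea of discarding tasks, but only in the analysis.

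Exact recovery by trace norm minimization is well understood when every measurement involves the whole matrix \cite{RFP,DGM}. Our vectors $z_t^0$ in Section \ref{null} form a least squares dual certificate, analysed by conditioning as in Cand\`es and Recht \cite{CR}. Lemma \ref{tilt} is an instance of Mendelson's small ball method \cite{Mendelson}. The exponent $n-K+1$ is familiar from the smallest singular value of a Gaussian matrix \cite{CD}. For matrix completion, weights which increase with the number of observations were proposed by Salakhutdinov and Srebro \cite{SS}.

\section{Notation and tools}

For matrices, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the Frobenius and operator norms, $\langle A,B\rangle=\tr A^\top B$, and $A^+$ is the pseudoinverse. We write $P_U^\perp=I-P_U$.

Let $X_t$ be the $n_t\times M$ matrix of inputs of task $t$. Problem (\ref{est}) depends only on the spaces $\ker X_t$. After multiplying the inputs by independent random lengths, we may therefore take the $X_t$ to be independent standard Gaussian matrices.

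Put $F^\circ=SW^\circ$ and $\hat F=S\hat W$, with rows $f_t^\circ$ and $\hat f_t$. Choose coordinates in which $U=\R^K\times\{0\}$ and $F^\circ=(V\Sigma,0)$, where $V$ has $K$ orthonormal columns and $\Sigma$ is positive diagonal. We regard the rows $v_t$ of $V$ as vectors in $U$ and write $\lambda_t=\|v_t\|^2$. Then $\sum_t\lambda_t=K$. From $\tr\Sigma^2=1$ and (\ref{cond}),
\begin{equation}\label{lev}
\max\{\alpha_t,K\alpha_t/\mu\}\le\lambda_t\le\mu K\alpha_t,\qquad
\|F^\circ\|_1=\sum_t\langle v_t,f_t^\circ\rangle\le\sqrt K .
\end{equation}

We use three standard facts about Gaussian matrices.
\begin{enumerate}
\item[(G1)] If $G$ is standard Gaussian with $m$ columns and $D$ is fixed, then $\E\|DG\|_\infty\le\|D\|_2+\sqrt m\|D\|_\infty$ (\cite{HMT}, Proposition 10.1).
\item[(G2)] An $L$-Lipschitz function of $G$ exceeds its mean by $x$ with probability at most $e^{-x^2/(2L^2)}$ (\cite{HMT}, Proposition 10.3).
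\item[(G3)] If $A$ is standard Gaussian of size $n\times d$, $n\ge d$, and $y$ is fixed, then $y^\top(A^\top A)^{-1}y$ has the law of $\|y\|^2/\chi^2_{n-d+1}$ (\cite{Muirhead}, Theorem 3.2.12). Also $\E[1/\chi_k^2]=1/(k-2)$ for $k>2$, and $\Pr\{\chi_k^2<x\}\le(ex/k)^{k/2}$.
\end{enumerate}

\begin{lemma}\label{trace}
(i) If $\mathcal V$ and $U'$ are subspaces, $Y=P_{\mathcal V}YP_{U'}$ and $\|Y\|_\infty\le1$, then every $F$ satisfies $\|F\|_1\ge\langle Y,F\rangle+\|P_{\mathcal V}^\perp FP_{U'}^\perp\|_1$.

(ii) If $F_1$ and $F_2$ are supported on disjoint sets of rows, then $\|F_1+F_2\|_1^2\ge\|F_1\|_1^2+\|F_2\|_1^2$.

(iii) Let $\sigma=(\mu K)^{-1/2}$. If $\Delta$ has rows $a_t+h_t$ with $a_t\in U$ and $h_t\in U^\perp$, then
\[
\|F^\circ+\Delta\|_1\le\|F^\circ\|_1+\sum_t\left(\langle v_t,a_t\rangle+\|h_t\|+\frac{\|a_t\|^2}{2\sigma}\right).
\]
\end{lemma}

\begin{proof}
For (i), test $F$ against the contractions $Y+P_{\mathcal V}^\perp Y'P_{U'}^\perp$ with $\|Y'\|_\infty\le1$. For (ii), take contractions $Y_i$ supported on the rows of $F_i$ with $\langle Y_i,F_i\rangle=\|F_i\|_1$. Test against the contraction $Y_1\cos\varphi+Y_2\sin\varphi$ and optimize in $\varphi$. For (iii), remove the $h_t$ by the triangle inequality. Then apply $\|G\|_1\le\frac12(\|G\Sigma^{-1/2}\|_2^2+\tr\Sigma)$ to the remaining $T\times K$ block and use $\Sigma\succeq\sigma I$.
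\end{proof}

The next lemma supplies the perturbations for the lower bounds.

\begin{lemma}\label{kernel}
Let $X$ be standard Gaussian of size $n\times M$, with $3K+3\le n\le M/3$. Let $p=(n-K+1)/2$ and let $e\in U$ be a unit vector. There are random vectors $a\in U$ and $h\in U^\perp$ such that $a+h\in\ker X$, $\langle a,e\rangle=-1$, $\E[\|a\|^2\mid h]\le2$ when $\|h\|\le1$, and
\[
\frac{\Pr\{\|h\|^2<x\}}{\Pr\{\|h\|^2\ge x\}}\ge\left(\frac{Mx}{12n}\right)^p\qquad\text{for all }x>0 .
\]
\end{lemma}

\begin{proof}
Take $e$ as the first basis vector and write $X=(g,A,B)$, with $1$, $K-1$ and $M-K$ columns. Let the $2p$ columns of $O$ be an orthonormal basis of the complement of the range of $A$. Define
\[
h=(O^\top B)^+O^\top g,\qquad a=\left(-1,\,A^+(g-Bh)\right).
\]
Then $X(a+h)=-OO^\top(g-Bh)=0$. The matrix $O^\top(g,B)$ is standard Gaussian and independent of the pair $A$, $A^+(g,B)$. By (G3),
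\[
\E[\|a\|^2\mid h]=1+(1+\|h\|^2)\frac{K-1}{n-K},
\]
which is at most $2$ when $\|h\|\le1$. Also by (G3), $\zeta=\|h\|^2$ is a ratio $\chi^2_{2p}/\chi^2_{2q}$ of independent variables, where $2q=M-n$. Since $q-p\ge M/6$,
\[
\E\zeta^p=\frac{\Gamma(2p)\Gamma(q-p)}{\Gamma(p)\Gamma(q)}\le\left(\frac{2p}{q-p}\right)^p\le x_0^p,\qquad x_0=\frac{6n}{M}.
\]
If $(x/x_0)^p\ge2$, Markov's inequality shows that the ratio in the statement is at least $\frac12(x/x_0)^p$, and that $\Pr\{\zeta<x\}\ge\frac12$. The density of $\zeta$ is proportional to $x^{p-1}(1+x)^{-p-q}$, so $x^{-p}\Pr\{\zeta<x\}$ is decreasing. Hence $\Pr\{\zeta<x\}\ge\frac14(x/x_0)^p$ for the remaining $x$. Finally $\frac14\ge2^{-p}$.
\end{proof}

\section{Random null spaces}\label{null}

We will need the result of this section twice, so we state it in more generality. Here $V$ is any fixed matrix with $K$ orthonormal columns and one nonzero row $v_t$ for each task, $\lambda_t=\|v_t\|^2$ and $P=I-VV^\top$. We fix a subspace $U'\subseteq\R^M$ of dimension $d\in\{K,K+1\}$ and vectors $y_t\in U'$ with $\|y_t\|^2\le\lambda_t$.

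\begin{theorem}\label{tool}
Let $m_t=(n_t-d+1)/2$ and $q_t=(C_0M\lambda_t/n_t)^{m_t}$, where $C_0$ is a sufficiently large absolute constant. There is a random set $J$ of tasks with the following properties.

(i) Almost surely, every matrix $\Delta$ whose rows $\delta_t\in\ker X_t$ vanish for $t\in J$ satisfies
\[
\sum_t\langle y_t,\delta_t\rangle+\|P\Delta P_{U'}^\perp\|_1\ge\frac{1}{180K}\sum_t\sqrt{\lambda_t}\,\|\delta_t\| .
\]

(ii) $\Pr\{J\ne\emptyset\}\le\sum_tq_t$ and $\E\sum_{t\in J}\lambda_t\le\sum_t\lambda_tq_t$.

(iii) For each integer $l\ge1$ there are events $\mathcal B_t$, with $\mathcal B_t$ depending only on $X_t$ and $\Pr\mathcal B_t\le l^Mq_t$, such that
\[
\Pr\{J\ne\emptyset\text{ and no }\mathcal B_t\text{ occurs}\}\le e^{-4lM}+e^{-1/(64\max_t\lambda_t)} .
\]
\end{theorem}

Write $X_t=(A_t,B_t)$ and $\delta_t=(a_t,h_t)$ according to $\R^M=U'\oplus U'^\perp$, and let $H$ have rows $h_t$. Let the $k_t=n_t-d$ columns of $O_t$ be an orthonormal basis of the complement of the range of $A_t$. The matrices $G_t=O_t^\top B_t$ are independent and standard Gaussian, and
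\begin{equation}\label{ker}
\delta_t\in\ker X_t\iff a_t=-A_t^+B_th_t\ \text{ and }\ G_th_t=0 .
\end{equation}
Our assumptions give $k_t\ge2K+2$ and $k_t\ge2n_t/3$. Put
\[
J_0=\{t:M\lambda_t>k_t/400\},\qquad \omega=\max_{t\notin J_0}\lambda_t/k_t .
\]
For large $C_0$ we have $q_t\ge2$ on $J_0$. If $J_0$ contains all tasks, the theorem holds with $J=J_0$, so we assume that it does not. We first show that $H$ cannot be concentrated on the range of $V$.

\begin{lemma}\label{tilt}
With probability at least $1-e^{-1/(64\omega)}$, every $H$ which vanishes on $J_0$ and has $G_th_t=0$ for all $t$ satisfies $\|V^\top H\|_1\le5\|PH\|_1$.
\end{lemma}

\begin{proof}
Let $g_{ti}$ be the rows of $G_t$. For $H$ vanishing on $J_0$ put
\[
\Phi(H)=\sum_t\frac{\sqrt{\lambda_t}}{k_t}\sum_{i=1}^{k_t}|\langle g_{ti},h_t\rangle| .
\]
Since $V^\top H=\sum_tv_th_t^\top$,
\[
\E\Phi(H)=\sqrt{2/\pi}\sum_t\sqrt{\lambda_t}\|h_t\|\ge\sqrt{2/\pi}\,\|V^\top H\|_1 .
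\]
Let $\Psi$ be the supremum of $\E\Phi(H)-\Phi(H)$ over those $H$ with $\|V^\top H\|_1\le1$ and $\|PH\|_1\le1/5$. Let $D$ be diagonal with entries $\sqrt{\lambda_t/k_t}$ off $J_0$ and $0$ on $J_0$. Symmetrization and contraction \cite{LT} give $\E\Psi\le2\E\sup_H\langle DG,H\rangle$, where $G$ is standard Gaussian with $M-d$ columns. By (G1) and $M\omega\le1/400$,
\begin{align*}
\E\Psi&\le2\E\|V^\top DG\|_\infty+\tfrac25\E\|DG\|_\infty\\
&\le2\sqrt{2M\omega}+\tfrac25\left(\sqrt{1/2}+\sqrt{M\omega}\right)<\tfrac12 .
\end{align*}
The admissible $H$ have $\|H\|_2^2\le2$, so $\Psi$ is a $\sqrt{2\omega}$-Lipschitz function of the $g_{ti}$. By (G2), $\Psi\le3/4$ with the stated probability. A matrix violating the conclusion, scaled so that $\|V^\top H\|_1=1$, has $\Phi(H)=0$ and would give $\Psi\ge\sqrt{2/\pi}>3/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tool}]
Let $y_t^0=y_t$ and $y_t^j=\sqrt{\lambda_t}\,e_j$, where $e_1,\dots,e_d$ is an orthonormal basis of $U'$. For $0\le j\le d$ put
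\[
z_t^j=B_t^\top(A_t^+)^\top y_t^j,\qquad \rho_{tj}=\|(A_t^+)^\top y_t^j\| .
\]
For fixed $j$ and given all the $A_t$, the $z_t^j$ are independent centered Gaussian vectors with covariances $\rho_{tj}^2I$. By (G3), $\rho_{tj}^2$ has the law of $\|y_t^j\|^2/\chi^2_{2m_t}$, and so $\sum_t\E\rho_{tj}^2\le1/2$.

For each integer $l\ge1$ define
\[
b_l=\frac{10^{-5}}{lM},\qquad J_l=J_0\cup\{t:\max_j\rho_{tj}^2>b_l\} .
\]
Let $Z_l^j$ have rows $z_t^j$ off $J_l$ and zero rows on $J_l$. Call $l$ \emph{good} if $\|Z_l^j\|_\infty\le0.8$ and $\|V^\top Z_l^j\|_\infty\le0.02$ for all $j$. We claim that for every task $t$
\begin{equation}\label{good}
\Pr\{l\text{ is not good}\mid A_t\}\le e^{-4lM}.
\end{equation}
Fix $j$. By Chernoff's inequality, $\sum_{u\ne t}\min\{\rho_{uj}^2,b_l\}\le0.55$ outside an event of probability $e^{-1/(600b_l)}$. In that case $\sum_{u\notin J_l}\rho_{uj}^2\le0.75^2$. Given all the $A_u$, (G1) then bounds the expectations of the two norms by $0.75+\sqrt{Mb_l}$ and $\sqrt{2Mb_l}$. By (G2), each norm exceeds its mean by $0.01$ with probability at most $e^{-5lM}$. Summing over $j$ gives $3(d+1)e^{-5lM}\le e^{-4lM}$, as claimed.

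Let $L$ be the least good $l$, which is finite almost surely. We take $J=J_L$ if the conclusion of Lemma \ref{tilt} holds, and otherwise we let $J$ be the set of all tasks.

(i) Only the case $J=J_L$ needs proof. By (\ref{ker}), $\langle y_t^j,\delta_t\rangle=-\langle z_t^j,h_t\rangle$. Lemma \ref{tilt} gives
\[
\langle Z_L^0,H\rangle=\langle Z_L^0,PH\rangle+\langle V^\top Z_L^0,V^\top H\rangle\le0.9\|PH\|_1
\]
and $\|H\|_1\le6\|PH\|_1$. The left side in (i) is therefore at least $\|H\|_1/60$. Changing the signs of rows preserves the operator norm, so $\sum_t|\langle z_t^j,h_t\rangle|\le\|H\|_1$ for each $j$. Hence
\[
\sum_t\sqrt{\lambda_t}\|\delta_t\|\le\sum_{j=1}^d\sum_t|\langle z_t^j,h_t\rangle|+\sqrt K\|H\|_2\le3K\|H\|_1 .
\]

(ii) By (G3) and $d+1\le2^{m_t}$, we have $\Pr\{t\in J_l\}\le l^{m_t}q_t/4$ if $C_0$ is large. The event $\{t\in J_l\}$ depends only on $A_t$, and $L=l\ge2$ implies that $l-1$ is not good. So (\ref{good}) gives
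\[
\Pr\{t\in J_L\}\le\frac{q_t}{4}\sum_{l\ge1}l^Me^{-4(l-1)M}\le\frac{q_t}{2}.
\]
Now let $t$ attain the maximum defining $\omega$. From $e^{-2x}\le x^{-1}(m_t/x)^{m_t}$ we see that Lemma \ref{tilt} fails with probability at most
\[
128\omega(128M\omega)^{m_t}\le\frac{\lambda_tq_t}{2K}.
\]
The last two displays prove (ii), because $\sum_u\lambda_u=K$.

(iii) Take $\mathcal B_t=\{t\in J_l\}$. If $l$ is good and the conclusion of Lemma \ref{tilt} holds, then $J\subseteq J_l$.
\end{proof}

\section{Proof of Theorem \ref{main}}

Write $r_t=\|\hat w_t-w_t^\circ\|$. We begin with the upper bounds. Apply Theorem \ref{tool} with $U'=U$ and $y_t=v_t$, so that $m_t=p_t$, and put $\lambda(J)=\sum_{t\in J}\lambda_t$. Let $F'$ and $\Delta$ be obtained from $\hat F$ and $\hat F-F^\circ$ by setting the rows in $J$ to zero. Lemma \ref{trace} (i) with $Y=(V,0)$, followed by Theorem \ref{tool} (i) and $\alpha_t\le\lambda_t$, gives
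\begin{align}
\|F'\|_1&\ge\sum_{t\notin J}\langle v_t,f_t^\circ\rangle+\sum_t\langle v_t,\delta_t\rangle+\|P\Delta P_U^\perp\|_1\notag\\
&\ge\|F^\circ\|_1-\lambda(J)+\frac1{180K}\sum_{t\notin J}\alpha_tr_t .\label{basic}
\end{align}
Since $\|F'\|_1\le\|\hat F\|_1\le\|F^\circ\|_1$, it follows that $\sum_{t\notin J}\alpha_tr_t\le180K\lambda(J)$.

For the tasks in $J$ we use Lemma \ref{trace} (ii), (\ref{basic}) and (\ref{lev}):
\[
\sum_{t\in J}\alpha_t\|\hat w_t\|^2\le\|\hat F-F'\|_1^2\le\|F^\circ\|_1^2-\|F'\|_1^2\le2\sqrt K\,\lambda(J).
\]
As $r_t\le1+\|\hat w_t\|$, the Cauchy--Schwarz inequality gives $\sum_{t\in J}\alpha_tr_t\le3K\lambda(J)$. Altogether
\begin{equation}\label{total}
\sum_t\alpha_tr_t\le183K\lambda(J).
\end{equation}
In particular $\hat W=W^\circ$ when $J$ is empty, which with Theorem \ref{tool} (ii) proves the upper bound in (ii). Taking expectations in (\ref{total}) and using (\ref{psi}) and (\ref{lev}),
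\[
\E R_\alpha(\hat W)\le183\mu K^2\beta\sum_t\alpha_t(C_0\mu\theta_t)^{p_t}.
\]
Since $p_t\ge K+2$, the factor $183\mu K^2$ can be absorbed into $C^{p_t}$. This proves the upper bound in (i).

For the lower bounds, let $(a_t,h_t)$ be the independent pairs given by Lemma \ref{kernel} for $X_t$ and $e=v_t/\|v_t\|$. For any $\tau_t\ge0$ we may add $\tau_t(a_t+h_t)$ to row $t$ of $F^\circ$ without violating the constraints. By Lemma \ref{trace} (iii),
\begin{equation}\label{gain}
\|F^\circ\|_1-\|\hat F\|_1\ge\sum_t\left(\tau_t\left(\sqrt{\lambda_t}-\|h_t\|\right)-\frac{\tau_t^2\|a_t\|^2}{2\sigma}\right).
\end{equation}
If $\|h_t\|^2<\lambda_t$ for some $t$, the right side can be made positive, and then $\hat W\ne W^\circ$. Thus
\[
\Pr\{\hat W=W^\circ\}\le\prod_t\left(1+\left(\frac{\theta_t}{12\mu}\right)^{p_t}\right)^{-1}\le\frac1{1+Q(1/(12\mu))},
\]
which completes (ii).

Next take $\tau_t=\sigma\sqrt{\lambda_t}/4$ if $\|h_t\|^2<\lambda_t/4$, and $\tau_t=0$ otherwise. By (\ref{gain}) and Lemma \ref{kernel},
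\[
\E\left[\|F^\circ\|_1-\|\hat F\|_1\right]\ge\frac{\sigma}{16}\sum_t\lambda_t\Pr\left\{\|h_t\|^2<\frac{\lambda_t}4\right\}
\ge\frac{\sigma K}{32\mu}\sum_t\alpha_t\min\left\{1,\frac{\theta_t}{48\mu}\right\}^{p_t}.
\]
On the other hand, test $\hat F$ against the contraction obtained from $(V,0)$ by setting the rows with $r_t>1$ to zero. This shows that
\[
\|F^\circ\|_1-\|\hat F\|_1\le\sum_t\sqrt{\lambda_t\alpha_t}\min\{1,r_t\}\le\frac{\sqrt{\mu K}}{\beta}R_\alpha(\hat W).
\]
The last two displays give the lower bound in (i), with $c=1/(48\mu^2)$.

\section{Proof of Theorem \ref{exact}}

We first show that the error of one task is unlikely to spread. Let $\mathcal L_t$ be the event that $\hat w_u=w_u^\circ$ for all $u\ne t$.

\begin{theorem}\label{local}
If (\ref{cond}) holds and $\alpha_t\le1/(2\mu K)$, then almost surely
\[
\Pr\{\mathcal L_t\text{ fails}\mid X_t\}\le\sum_{u\ne t}(2C_0\mu\theta_u)^{p_u-1/2}.
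\]
\end{theorem}

\begin{proof}
Fix $X_t$ and let $e_t$ be the $t$-th basis vector of $\R^T$. Let $F'$ minimize the trace norm among the matrices $F^\circ+e_t\delta^\top$ with $\delta\in\ker X_t$. By optimality there is a contraction $Y$ with $\langle Y,F'\rangle=\|F'\|_1$ whose row $y_t$ is orthogonal to $\ker X_t$.

There is a subspace $U'\supseteq U$ of dimension $K+1$ which contains both $y_t$ and the row $f_t'$ of $F'$. This is clear if $f_t'\in U$. Otherwise take $U'=U+\R f_t'$. In this case $e_t$ lies in the column space of $F'$, because $F'x=\langle f_t',x\rangle e_t$ for $x\in U^\perp$. The equality $\langle Y,F'\rangle=\|F'\|_1$ forces $Y^\top$ to map the column space of $F'$ into its row space, so $y_t\in U'$.

Let $\mathcal V$ be the span of $e_t$ and the columns of $V$. Then $F'=P_{\mathcal V}F'P_{U'}$. Replacing $Y$ by $P_{\mathcal V}YP_{U'}$ changes neither $\langle Y,F'\rangle$ nor $y_t$, and we make this replacement.

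Delete row $t$ from $V$ and multiply on the right by $(I-v_tv_t^\top)^{-1/2}$. The resulting matrix $V'$ has $K$ orthonormal columns, which span the complement of $e_t$ in $\mathcal V$. Since $\lambda_t\le1/2$, its squared row norms $\lambda_u'$ satisfy
\[
\|y_u\|^2\le\|P_{\mathcal V}e_u\|^2=\lambda_u'\le2\lambda_u\qquad(u\ne t).
\]
All these objects depend only on $X_t$. We may therefore apply Theorem \ref{tool} to the tasks $u\ne t$, with $V'$, $U'$ and $d=K+1$.

Suppose that $J=\emptyset$. The rows $\delta_u$ of $\Delta=\hat F-F'$ lie in $\ker X_u$ for all $u$, and $\langle y_t,\delta_t\rangle=0$. By Lemma \ref{trace} (i) and Theorem \ref{tool} (i),
\begin{align*}
\|\hat F\|_1&\ge\|F'\|_1+\sum_{u\ne t}\langle y_u,\delta_u\rangle+\|P_{\mathcal V}^\perp\Delta P_{U'}^\perp\|_1\\
&\ge\|F'\|_1+\frac1{180K}\sum_{u\ne t}\sqrt{\lambda_u'}\,\|\delta_u\| .
\end{align*}
But $\|\hat F\|_1\le\|F'\|_1$, so $\delta_u=0$ for $u\ne t$. Theorem \ref{tool} (ii) completes the proof.
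\end{proof}

On $\mathcal L_t$, the vector $\hat w_t$ solves the problem in which all other tasks are known. We now compute the risk of that problem.

\begin{lemma}\label{one}
Fix $M$, $K$, $n$ and a unit vector $w\in U$, and let $X$ and $p$ be as in Lemma \ref{kernel}. Let $s\to0$ and let $D\to P_U/K$ through nonnegative operators with range $U$. Let $\mathcal M$ be the set of minimizers of $\tr\left((D+s^2zz^\top)^{1/2}\right)$ over $z\in w+\ker X$. Then $\Pr\{\mathcal M\ne\{w\}\}=O(s^{2p})$. The maximum and the minimum of $\psi(\|z-w\|)$ over $\mathcal M$ both have expectation $(1+o(1))\beta\gamma(n)(Ks^2)^p$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the projection onto the row space of $X$. Let $x_1<\dots<x_K$ be the eigenvalues of $P_U\Pi P_U$ on $U$, with unit eigenvectors $a_1,\dots,a_K$ whose signs are chosen at random. This operator has a matrix beta distribution. Its eigenbasis is uniformly distributed and independent of the eigenvalues. With $b=(M-n-K+1)/2$, the unordered eigenvalues have the density
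\[
\frac1{I_K(p,b)}\prod_ix_i^{p-1}(1-x_i)^{b-1}\prod_{i<j}|x_i-x_j|
\]
on $(0,1)^K$ (\cite{Muirhead}, Theorem 3.3.4). By Selberg's integral \cite{FW},
\[
I_K(p,b)=\prod_{j=0}^{K-1}\frac{\Gamma(p+\frac j2)\,\Gamma(b+\frac j2)\,\Gamma(\frac{j+3}2)}{\Gamma(p+b+\frac{K+j-1}2)\,\Gamma(\frac32)} .
\]
The joint density is at most a constant times $x_1^{p-1}$. As $x_1\to0$, the marginal density of $x_1$ is asymptotic to $c_0px_1^{p-1}$, where
\begin{equation}\label{c0}
c_0=\frac Kp\,\frac{I_{K-1}(p+1,b)}{I_K(p,b)}
=\frac{\sqrt\pi\,\Gamma(\frac{n+1}2)\,\Gamma(\frac{M-K+1}2)}{\Gamma(\frac K2)\,\Gamma(p+1)\,\Gamma(p+\frac12)\,\Gamma(\frac{M-n}2)} .
\end{equation}

Write $z=w+u+h$ with $u\in U$ and $h\in U^\perp$. The shortest vector in $\ker X$ with projection $u$ on $U$ has squared length $\sum_i\langle u,a_i\rangle^2/(1-x_i)$. For given $u$, the feasible values of $\|h\|$ are therefore described by
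\begin{equation}\label{feas}
\|h\|^2\ge\sum_i\frac{x_i}{1-x_i}\langle u,a_i\rangle^2 .
\end{equation}

For $v\in U$ let $F(v,h)$ be the matrix $D^{1/2}$ with the extra row $s(v+h)$. We have to minimize $g(w+u,h)$, where
\[
g(v,h)=s^{-2}\left(\|F(v,h)\|_1-\tr D^{1/2}\right).
\]
This function depends on $h$ only through $\|h\|$. The last row $y(v)$ of the polar factor of $F(v,0)$ has squared norm $\lambda(v)=s^2v^\top(D+s^2vv^\top)^+v$. Lemma \ref{trace} (i), applied with this polar factor, gives
\begin{equation}\label{sub}
g(v+u,h)\ge g(v,0)+s^{-1}\langle y(v),u\rangle+s^{-1}\sqrt{1-\lambda(v)}\,\|h\| .
\end{equation}
The triangle inequality gives $g(v,h)\le g(v,0)+\|h\|/s$. Differentiating the trace of the square root shows that $g(v,0)\to\sqrt K\|v\|^2/2$ locally uniformly. Together with (\ref{sub}) for $u=0$, this yields
\begin{equation}\label{expand}
g(v,h)=\frac{\sqrt K}2\|v\|^2+(1+o(1))\frac{\|h\|}s+o(1),
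\end{equation}
uniformly for bounded $v$ and all $h$.

Substitute $x_1=Ks^2\tau^2$, so that $\|h\|/s\ge\sqrt K\tau\|u\|$ by (\ref{feas}). Since $\lambda(w)\sim Ks^2$, inequality (\ref{sub}) with $v=w$ shows that $\mathcal M=\{w\}$ whenever $\tau\ge2$ and $s$ is small. This proves the first assertion.

Now fix $\tau\in(0,2)$, the other eigenvalues and the eigenbasis, and consider any minimizers as $s\to0$. They satisfy $g(w+u,0)\le g(w+u,h)\le g(w,0)$. The convex functions $g(\cdot,0)$ have a coercive limit, so $u$ stays bounded. By (\ref{expand}), so does $\|h\|/s$. Thus $h\to0$, and (\ref{feas}) forces $\langle u,a_i\rangle\to0$ for $i\ge2$. Equality in (\ref{feas}) is attainable, so by (\ref{expand}) every limit point $\xi a_1$ of $u$ minimizes
\[
\tfrac12\|w+\xi a_1\|^2+\tau|\xi| .
\]
Hence $\|z-w\|\to(|\langle w,a_1\rangle|-\tau)_+$, uniformly over $z\in\mathcal M$. This limit lies in $[0,1]$, where $\psi(r)=\beta r$. By dominated convergence, both expectations divided by $(Ks^2)^p$ tend to
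\[
c_0\beta\,\E\int_0^2(|\langle w,a_1\rangle|-\tau)_+\,2p\,\tau^{2p-1}d\tau=\frac{c_0\beta}{2p+1}\E|\langle w,a_1\rangle|^{2p+1}.
\]
The last moment equals $\Gamma(p+1)\Gamma(\frac K2)/(\sqrt\pi\,\Gamma(\frac{n+2}2))$. With (\ref{c0}), the limit is $\beta\gamma(n)$.
\end{proof}

We can now prove Theorem \ref{exact}. For large $T$, condition (\ref{cond}) holds with $\mu=2$. Put $N=\sum_t\alpha_t^{p_t}$. Some $\alpha_t$ is at least $1/T$, so $N\ge T^{-M/6}$.

Take the events $\mathcal B_u$ of Theorem \ref{tool} (iii), with $U'=U$, $y_u=v_u$ and $l=\lceil\ln T\rceil$. Then $\sum_u\Pr\mathcal B_u=O(N\ln^MT)$, and by (\ref{total})
\[
\Pr\{\hat W\ne W^\circ\text{ and no }\mathcal B_u\text{ occurs}\}=O(T^{-4M})=o(N/T).
\]
All the $p_t$ are at least $3$, so Theorem \ref{local} gives $\Pr\{\mathcal L_u\text{ fails}\mid X_u\}=O(T^{-3/2})$. As $\mathcal B_u$ depends only on $X_u$,
\[
\sum_u\Pr\{\mathcal B_u\text{ occurs and }\mathcal L_u\text{ fails}\}=O(NT^{-3/2}\ln^MT)=o(N/T).
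\]
Outside an event of probability $o(N/T)$, then, either $\hat W=W^\circ$ or $\mathcal B_u\cap\mathcal L_u$ occurs for some $u$.

Fix $t$, and let $\mathcal M_t$ be the set in Lemma \ref{one} for $X=X_t$, $w=w_t^\circ$, $s^2=\alpha_t$ and $D=\sum_{u\ne t}\alpha_uw_u^\circ w_u^{\circ\top}$. If $\hat W=W^\circ$ or $\mathcal L_t$ occurs, then $\hat w_t\in\mathcal M_t$. If $\mathcal B_u\cap\mathcal L_u$ occurs with $u\ne t$, then $\hat w_t=w_t^\circ$, which lies in $\mathcal M_t$ unless $\mathcal M_t\ne\{w_t^\circ\}$. The last event is independent of $\mathcal B_u$ and has probability $O(T^{-3})$. Therefore $\Pr\{\hat w_t\notin\mathcal M_t\}=o(N/T)$.

Since the loss is bounded, Lemma \ref{one} gives
\[
\E R_t(\hat w_t)=(1+o(1))\,\beta\gamma(n_t)(K\alpha_t)^{p_t}+o(N/T).
\]
This is uniform in $t$, by rotation invariance and because there are finitely many possible sample sizes. Averaging over $t$ proves Theorem \ref{exact}.\medskip

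\begin{proof}[Proof of Corollary \ref{weights}]
Let $\alpha(n)$ and $p(n)$ be the weight and the exponent of a task of size $n$. Each size has positive frequency, so the hypotheses of Theorem \ref{exact} hold and
\[
\E R(\hat W)\sim\beta\sum_n\phi_n\gamma(n)(K\alpha(n))^{p(n)} .
\]
In (i) we have $T\alpha(n)=1$ or $T\alpha(n)\to n_H/n$, and the term $n=n_-$ dominates. For (ii), consider any subsequence along which $T^{p_+}\E R(\hat W)$ is bounded. Along it $T\alpha(n)\to0$ for $n<n_+$, and hence $T\alpha(n_+)\to1/\phi_+$. The term $n=n_+$ gives the stated bound. The other terms are positive, and they are negligible exactly under the stated condition.
\end{proof}

\end{document}
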